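# Capture by a Slew-Limited Dubins Pursuer: A Speed-Independent Law and the Critical Capture Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pursuit of a slower point-mass evader by a Dubins vehicle whose turn-rate command must be continuous. Let $\gamma$ be the speed ratio and $\ell$ the capture radius measured in turning radii. Patra, Jha, and Hota guarantee capture when $\ell>1+\pi\gamma/\sqrt{2(1-\gamma)}$. First, we give a closed-form dynamic feedback law that uses neither $\gamma$ nor $\ell$, and whose normalized turn rate changes at rate at most $k$. For $k\ge10$, it captures from every initial state when $\ell>\sqrt{1-\gamma^2}+\gamma\sin^{-1}\gamma-1+\gamma/k+3/k^2$. The capture time is at most $(\rho(0)-\ell+19)/(1-\gamma)$, where $\rho(0)$ is the initial range. Next, for each fixed $\gamma\in(0,1)$ and large $k$, we determine to within $O(k^{-2})$ the capture radius that any strategy with this slew limit needs in order to capture from every initial state. The law attains that radius to the same accuracy. Finally, we show that for each $\ell>\sqrt{2-2\sin1}\approx0.563$, one gain captures every slower evader.

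## I. Introduction

A fixed-wing aircraft or a car-like robot that chases an agile target is limited both in how tightly it can turn and in how quickly it can change its turn. It also seldom knows how fast the target can move. Patra, Jha, and Hota [1] accordingly ask for a guidance law with three properties: capture against every evader using only available information, a turn rate within its limit, and a command that is continuous in time. This paper determines how small the capture radius can be under these requirements, and gives a law that works down to that limit.

The adversarial problem without the continuity requirement is the homicidal chauffeur game (HCG) [2–5]. Write $\gamma$ for the speed ratio and $\ell$ for the capture radius divided by the minimum turning radius. Isaacs' condition for capture from all initial states [2] is
$$
\ell>\ell_0(\gamma):=\sqrt{1-\gamma^2}+\gamma\sin^{-1}\gamma-1 , \tag{1}
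$$
and Merz [3] mapped the solution over the parameter space. The optimal turn rate jumps between values, and its switching curves depend on $\gamma$. An evader that conceals its speed can exploit this dependence [6].

Other lines of work relax the problem in different ways. Paths with a bounded derivative of curvature have been studied for fixed goals [7, 8]. Games with a lagging pursuer have been solved under linearized kinematics [9]. The bearing-only law of [10] guarantees tracking or capture, and the global feedback of [11] lets the pursuer vary its speed and assumes a bound on the evader's steering.

The closest result is Theorem 1 of [1]. Its memoryless law has all three properties, provided that
$$
\ell>1+\frac{\pi\gamma}{\sqrt{2(1-\gamma)}} . \tag{2}
$$
The right-hand side of (2) is at least $1$ and diverges as $\gamma\to1$, whereas $\ell_0$ never exceeds $\pi/2-1$. To our knowledge, no earlier work closes this gap with a speed-independent continuous law, or finds how the capture threshold of the nonlinear game depends on a slew limit.

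We impose continuity in a quantitative form: the normalized turn rate may change at rate at most $k$. Our contributions are the following.

1. We give a law with the single gain $k$. For $k\ge10$ and $\ell>\ell_0(\gamma)+\gamma/k+3/k^2$, it captures from every initial state. Its capture-time bound has the optimal closing speed, namely the difference of the two speeds (Theorem 1).
2. For fixed $\gamma\in(0,1)$ and large $k$, we determine the critical capture radius over all slew-limited strategies up to $O(k^{-2})$, and show that the law attains it to this accuracy (Theorem 2). When $\gamma\sin^{-1}\gamma<1$, this radius is $\ell_0(\gamma)+\gamma/k+O(k^{-2})$.
3. We replace the speed ceiling of [1] by the best possible one. There is no ceiling below the pursuer's own speed when $\ell>\sqrt{2-2\sin1}$ (Proposition 3).

Unlike the law of [1], ours has memory and may saturate. Proposition 2 shows that memoryless laws of the kind used in [1] fail when $\ell<1+\gamma$.

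Several ingredients are classical. Retreating before the attack and the involute barrier are due to Isaacs [2]. The parabolic switching curves come from time-optimal control of the double integrator, and the converse uses a viability theorem of Cardaliaguet [12]. We claim no novelty for the value of the threshold without a slew limit, which belongs to the classical game [2, 3], although we prove what we use of it.

Section II states the problem. Section III presents the law and the capture theorem, and Section IV determines the critical radius. Section V evaluates the bounds, and Section VI concludes.

## II. Problem Formulation

Let the pursuer have speed $v$, turn-rate limit $\omega_m$, and capture radius $r_c>0$. Let the evader have speed at most $\mu_m<v$. We measure length in units of $v/\omega_m$ and time in units of $1/\omega_m$, and set $\gamma=\mu_m/v$ and $\ell=r_c\omega_m/v$. The positions $p$ and $e$ and the pursuer's heading $\theta$ obey
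$$
\dot p=(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad \dot e=w,\qquad |\omega|\le1,\quad |w|\le\gamma .
$$
Let $\rho=|e-p|$ be the range, $\beta$ the line-of-sight (LOS) angle, and $\alpha=\beta-\theta$ the heading error. If $w_\parallel$ and $w_\perp$ are the components of $w$ along and across the LOS, then
$$
\dot\rho=w_\parallel-\cos\alpha,\qquad \dot\alpha=d-\omega,\qquad d:=\dot\beta=\frac{w_\perp+\sin\alpha}{\rho}. \tag{3}
$$
Derivatives are understood almost everywhere.

**Definition 1 (Capture).** The capture time is $t_c=\inf\{t\ge0:\rho(t)<\ell\}$.

This is the inward crossing of the capture circle used in [1], worded so that $\rho$ need not be differentiable. We assume $\rho(0)>\ell$, so that $\rho\ge\ell$ up to $t_c$.

**Assumption 1 (Information).** The pursuer measures $\rho$, $\alpha$, and its own turn rate. It does not observe $w$.

**Assumption 2 (Admissible inputs).** The evader may produce any measurable $w$ with $|w|\le\gamma$, by any policy. The pursuer's turn rate is Lipschitz, with $|\omega|\le1$ and $|\dot\omega|\le k$, and $\omega(0)\in[-1,1]$ is arbitrary.

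In physical units, the slew limit is $k\omega_m^2$. In the converse results, a *strategy* is any nonanticipative map from the opponent's inputs to one's own. These results therefore also cover pursuers that know $\gamma$ and observe $w$.

**Problem 1.** Find the parameters $(\gamma,\ell,k)$ for which capture can be guaranteed from every initial state, and give an explicit law that achieves it.

## III. A Slew-Limited Law for Finite-Time Capture

Throughout this section $k\ge10$, and
$$
\varepsilon=\frac1k,\qquad A=\varepsilon+\frac{\varepsilon^2}{2},\qquad \nu=\frac43\varepsilon^2,\qquad \eta=\gamma\varepsilon+3\varepsilon^2 .
$$
Thus $A\le1.05\,\varepsilon\le0.105$ and $(\gamma+A)A+\nu\le\eta$. The law has two phases.

*Standoff phase.* If $\rho(0)<7$, the pursuer brings $\omega$ to zero at rate $k$ and flies straight. This phase ends when $\rho$ first equals $7$.

*Pursuit phase.* From then on, or from the start if $\rho(0)\ge7$, the pursuer applies
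$$
\dot\omega=k\,\operatorname{sat}\!\left(\frac{2(k\alpha-\omega)}{1+\varepsilon-\omega^2}\right), \tag{4}
$$
where $\operatorname{sat}$ clips to $[-1,1]$. The integrator is clamped: $\dot\omega=0$ whenever $|\omega|=1$ and (4) points outward. The angle $\alpha$ starts this phase in $(-\pi,\pi]$ and is then followed continuously, without wrapping.

The right-hand side of (4) is Lipschitz and the clamp is a reflection at the ends of an interval, so every evader input determines a unique motion. The law involves neither $\gamma$ nor $\ell$.

To analyze (4), we define
$$
S_\pm=\pm\alpha+\frac\varepsilon2(1\mp\omega)^2,\qquad \mathcal M=\{(\alpha,\omega):S_+\le A,\ S_-\le A\}.
$$
The argument of $\operatorname{sat}$ in (4) is at least $1$ exactly when $S_+\ge A$, and at most $-1$ exactly when $S_-\ge A$. These two cases are disjoint and are mirror images of each other, so we treat only the first. On $\mathcal M$, no clipping occurs and $|\alpha|\le A$.

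The first lemma shows that outside $\mathcal M$ the vehicle behaves almost like a Dubins car turning at full rate.

**Lemma 1 (Hard turn).** *Suppose that $S_+\ge A$ on an interval of the pursuit phase, and let $s$ be the time elapsed in that interval. Then $\dot S_+=d-1$, and the inertial axes can be chosen so that*
$$
\beta(s)=s+S_+(s),\qquad 0\le\theta(s)-s\le2\varepsilon,\qquad \int_0^s(\theta(r)-r)\,dr\le\nu . \tag{5}
$$
*Moreover, for every angle $\varphi$,*
$$
\rho(s)\cos(\varphi-\beta(s))\le\rho(0)\cos(\varphi-\beta(0))+\gamma s-\int_0^s\cos(\varphi-\theta(r))\,dr . \tag{6}
$$

*Proof.* On this interval $\dot\omega=k$ until $\omega=1$, after which $\omega$ is constant. In both cases, $\frac\varepsilon2(1-\omega)^2$ has derivative $\omega-1$. Hence $\dot S_+=d-1$, and $\theta-\frac\varepsilon2(1-\omega)^2$ grows at unit rate. Choose the axes so that the latter quantity equals $s$. Since $1-\omega(s)\le\max\{2-ks,0\}$, we obtain (5). Inequality (6) follows by projecting $e-p$ onto the fixed direction $\varphi$. ∎

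An *excursion* is a maximal time interval spent outside $\mathcal M$ after the pursuit phase has first reached $\mathcal M$. An excursion can begin only at a range
$$
\rho\le\gamma+A . \tag{7}
$$
Indeed, at a point of $\mathcal M$ with $\rho>\gamma+A$, we have $|d|<1$ for a short time, so $S_\pm$ cannot rise above $A$ by Lemma 1.

A nonzero heading error slows the closing of the range, but the evader must move sideways to sustain that error. The next lemma balances these effects. Let
$$
q=k\alpha,\qquad g=q-\omega,\qquad Q=q^2+g^2,\qquad V=\rho+\varepsilon^3Q .
$$
On $\mathcal M$ we have $|q|\le1.05$ and $|g|\le(1+\varepsilon-\omega^2)/2\le0.55$, so $Q\le1.5$.

**Lemma 2 (Closing speed in $\mathcal M$).** *At almost every time of the pursuit phase at which the state is in $\mathcal M$ and $\rho\ge3\varepsilon$, we have $\dot V\le-(1-\gamma)$.*

*Proof.* From (3),
$$
\varepsilon\dot Q=2(q+g)d-2q^2+2g^2-2g\,\varepsilon\dot\omega .
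$$
If the clamp is inactive, (4) gives $g\,\varepsilon\dot\omega\ge\frac32g^2$, so $\varepsilon\dot Q\le2(q+g)d-2q^2-g^2$. If it is active, then $|q|\ge1$ and $|g|\le\varepsilon/2\le|q|/20$, so $\varepsilon\dot Q\le2.1|qd|-1.99q^2$. In both cases,
$$
\varepsilon\dot Q\le2d^2-q^2 .
$$
Next, $w_\perp^2\le\gamma^2-w_\parallel^2\le2(\gamma-w_\parallel)$ and $\rho^2d^2\le2w_\perp^2+2\alpha^2$. Therefore
$$
\dot\rho\le-(1-\gamma)+\tfrac12\alpha^2-\tfrac12w_\perp^2\le-(1-\gamma)+\alpha^2-\tfrac14\rho^2d^2 .
$$
Adding the two estimates gives $\dot V\le-(1-\gamma)+(2\varepsilon^2-\rho^2/4)d^2$, which proves the claim. ∎

The evader may force arbitrarily many excursions at short range. We therefore need an estimate in which no fixed error is charged to a completed excursion. Let
$$
f(r)=\eta+\gamma r-1+\cos r,\qquad \delta=1-\gamma-\tfrac54A^2 .
$$
The maximum of $f$ on $[0,\pi/2]$ is $\ell_0(\gamma)+\eta$.

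**Lemma 3 (Excursions).** *Suppose that an excursion begins at time $0$ and lasts at least until time $s>0$, with no capture before $s$. Suppose also that $f<\ell$ on $[0,\min\{s,\pi/2\}]$. Then $s<\pi/2$, and the following hold.*

*(a) $\rho(s)\le\rho(0)-(1-\gamma)s+\eta$.*

*(b) If the excursion ends at $s$ and $\delta\ge0$, then $\rho(s)\le\rho(0)-\delta s$.*

*(c) If the excursion ends at $s$ and $\rho(0)\ge4.5A$, then $V(s)\le V(0)-(1-\gamma)s$.*

*Proof.* Write $\rho_0=\rho(0)$ and use the axes of Lemma 1, in which $\beta(0)=A$. In (6), take $\varphi=\beta(s)$. Replacing $\theta(r)$ by $r$ and $\beta(0)$ by $0$ costs at most $\nu+\rho_0A$, which is at most $\eta$ by (7). Thus
$$
\ell\le\rho(s)\le J(\beta(s)),\qquad J(\varphi):=\eta+\gamma s+(\rho_0-\sin s)\cos\varphi-(1-\cos s)\sin\varphi ,
$$
and $J(\pi/2)=f(s)$. The same inequality holds at all earlier times, so $\beta$ cannot reach $\pi/2$ while $f<\ell$. Since $\beta(r)\ge r+A$, it follows that $s<\beta(s)<\pi/2$.

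*(a)* On $[0,\pi/2)$, the function
$$
J'(\varphi)/\cos\varphi=(\sin s-\rho_0)\tan\varphi-(1-\cos s)
$$
starts negative and changes sign at most once. Because $J(\beta(s))\ge\ell>J(\pi/2)$, it is negative somewhere beyond $\beta(s)$, and hence on all of $[0,\beta(s)]$. In particular, $J'(s)=1-\cos s-\rho_0\sin s<0$, that is,
$$
\tan(s/2)<\rho_0 . \tag{8}
$$
Consequently,
$$
\rho(s)\le J(s)=\eta+\rho_0-(1-\gamma)s+\int_0^s\sin r\,\bigl(\tan(r/2)-\rho_0\bigr)\,dr ,
$$
and the integral is nonpositive.

*(b)* Now $\beta(s)=s+A$. Put $\sigma=s/2$ and $\zeta=\tan^{-1}\rho_0$, so that $\sigma<\zeta<1$ by (7) and (8). Take $\varphi=A+\sigma+\zeta$ in (6). For $r\in[0,s]$ we have $\varphi-r\ge A$ and $0\le\theta(r)-r\le2A$. Hence $|\varphi-\theta(r)|\le\varphi-r<\pi$, and the integral in (6) is at least $2\sin\sigma\cos(\zeta+A)$. Using $\cos(\zeta+\sigma)=\cos(\zeta-\sigma)-2\sin\zeta\sin\sigma$, we obtain
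$$
(\rho(s)-\rho_0)\cos(\zeta-\sigma)\le\gamma s-s\,\frac{\sin\sigma}{\sigma}\bigl[\cos(\zeta+A)+\tan\zeta\sin\zeta\bigr].
$$
The bracket is at least $\sec\zeta-A\zeta-A^2/2$. Also, $\sin\zeta/\zeta\le\sin\sigma/\sigma\le1$ and $\tan\zeta/\zeta\ge1+\zeta^2/3$. The right-hand side is therefore at most $-(1-\gamma+\Psi)s$, where $\Psi=\zeta^2/3-A\zeta-A^2/2$. Since $0<\cos(\zeta-\sigma)\le1$,
$$
\rho(s)\le\rho_0-(1-\gamma+\Psi)s\qquad\text{whenever }1-\gamma+\Psi\ge0 . \tag{9}
$$
Part (b) follows because $\Psi\ge-\frac54A^2$ for every $\zeta$.

*(c)* Here $\zeta\ge4.5A\,(1-(4.5A)^2/3)\ge4.16A$, which gives $\Psi\ge1.1A^2$. Both ends of the excursion lie on the curve $S_+=A$. Along that curve, $dq/d\omega=1-\omega$ and $dg/d\omega=-\omega$, so
$$
\frac{dQ}{d\omega}=2q-2q^2+2g^2\le\frac12+\frac{(1+\varepsilon)^2}{2}\le1.1\,k^2A^2 .
$$
During the excursion, $\omega$ is nondecreasing and gains at most $ks$. Thus $\varepsilon^3Q$ gains at most $1.1A^2s$, and (9) gives the claim. ∎

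We can now state the capture theorem. Write $H(x)=x-\sin x$ and $\kappa=1-(1+\gamma)/\ell$, and let $\alpha_0$ be the heading error at the start of the pursuit phase.

**Theorem 1 (Alignment and finite-time capture).** *Let $0\le\gamma<1$, $k\ge10$, and*
$$
\ell>\ell_0(\gamma)+\frac{\gamma}{k}+\frac{3}{k^2}. \tag{10}
$$
*Let the pursuer apply the two-phase law. If $\ell>1+\gamma$, it may instead omit the standoff phase. For every admissible evader and every initial state, the following hold up to capture.*

*(a) The command satisfies $|\omega|\le1$ and $|\dot\omega|\le k$. During the pursuit phase, the state can leave $\mathcal M$ only at ranges $\rho\le\gamma+A$.*

*(b) The standoff phase lasts at most $(\rho(0)+7+\varepsilon)/(1-\gamma)$. The pursuit phase reaches $\mathcal M$ within time $|\alpha_0|+\pi/2+\varepsilon$ if it begins at a range of at least $7$, and within time $(|\alpha_0|+\varepsilon)/\kappa$ if $\ell>1+\gamma$.*

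*(c) Capture occurs, and*
$$
t_c\le\frac{\rho(0)-\ell+C}{1-\gamma},\qquad
C=\begin{cases}
H(|\alpha_0|)+\dfrac{5}{2\rho(0)}+\dfrac6k, & \text{if }\rho(0)\ge7,\\[2mm]
\dfrac{H(|\alpha_0|)+6/k}{\kappa}, & \text{if }\ell>1+\gamma\text{ and the standoff is omitted},\\[2mm]
19, & \text{if the standoff is used.}
\end{cases} \tag{11}
$$

*Proof.* *(a)* The bounds hold by construction, and the second claim is (7).

*(b)* In the standoff phase, the heading becomes constant within time $\varepsilon$ and changes by at most $\varepsilon/2$. Projecting $p-e$ onto that constant heading gives $\rho(t)\ge(1-\gamma)t-\rho(0)-\varepsilon$, which proves the first claim.

Suppose that the pursuit phase begins outside $\mathcal M$, say with $S_+>A$. Use the clock and axes of Lemma 1, and write $\rho_0$ for the range at $s=0$. Then $\beta(0)=S_+(0)\le|\alpha_0|+2\varepsilon$, and the state enters $\mathcal M$ when $S_+$ falls to $A$.

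Let $\rho_0\ge7$. By (5), the pursuer stays within $2+\nu$ of its position at $s=0$. For $s\le4.9$, the vector $e-p$ therefore changes by less than $7$, so $\chi:=\beta(s)-\beta(0)$ satisfies $|\chi|<\pi/2$. As long as $S_+\ge A$, this gives
$$
s\le\beta(s)-A<|\alpha_0|+\pi/2+\varepsilon<4.9 ,
$$
which proves the second claim. If $\ell>1+\gamma$, then $\dot S_+=d-1\le-\kappa$, which proves the third. Parts (a) and (b) have not used (10).

*(c)* Let $E(t)=\rho(t)+(1-\gamma)t$. Since $\rho\ge\ell$ before capture, it suffices to show that $E\le\rho(0)+C$ up to capture.

*After entry into $\mathcal M$.* Let $t_1$ be the entry time, and fix a finite $t\in[t_1,t_c]$. By (10), Lemma 3 applies to every excursion. Let $t_3$ be the last time in $[t_1,t]$ at which the state is in $\mathcal M$. Let $t_2$ be the first time in $[t_1,t_3]$ at which the state is in $\mathcal M$ with $\rho\le4.5A$, and put $t_2=t_3$ if there is none.

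The function $V$ is Lipschitz on $[t_1,t]$. Its increment over $[t_1,t_2]$ is thus the integral of $\dot V$ over the times spent in $\mathcal M$, plus its increments over at most countably many completed excursions. Lemmas 2 and 3(c) give
$$
E(t_2)\le E(t_1)+1.5\,\varepsilon^3 .
$$

Suppose that $t_2<t_3$. Since $\ell_0'(\gamma)=\sin^{-1}\gamma\ge\gamma$, we have $\ell>\gamma^2/2\ge\gamma-\frac12$. Together with $4.5A+\frac54A^2<\frac12$, this gives
$$
\delta>4.5A-\ell\ge0 .
$$
In $\mathcal M$ we have $\dot\rho\le\gamma-\cos A\le-\delta$. Combining this with Lemma 3(b) yields $\delta(t_3-t_2)\le\rho(t_2)-\rho(t_3)\le4.5A-\ell$. Hence $t_3-t_2<1$ and $E(t_3)\le E(t_2)+\frac54A^2$.

Finally, Lemma 3(a) gives $E(t)\le E(t_3)+\eta$. Altogether,
$$
E(t)\le E(t_1)+\gamma\varepsilon+4.6\,\varepsilon^2 . \tag{12}
$$

*Before entry into $\mathcal M$.* We use the notation of part (b), and the fact that $H$ is nondecreasing and $2$-Lipschitz. If $\rho_0\ge7$, then (5) and (6) with $\varphi=\beta(s)$ give
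$$
\begin{aligned}
\rho(s)+(1-\gamma)s&\le\rho_0\cos\chi+s+\sin(\beta(s)-s)-\sin\beta(s)+\nu\\
&\le\rho_0\cos\chi+H(\beta(s))+\nu\\
&\le\rho_0-0.4\rho_0\chi^2+2|\chi|+H(|\alpha_0|)+4\varepsilon+\nu .
\end{aligned}
$$
The two terms in $\chi$ sum to at most $5/(2\rho_0)$. With (12), this proves the first case of (11).

If $\ell>1+\gamma$, we use $\dot E\le1-\cos\alpha$, $\int|\alpha-S_+|\le\nu$, and $\dot S_+\le-\kappa$. They show that $E$ gains at most $\nu+H(S_+(0))/\kappa$ before entry. With (12), this proves the second case.

During a standoff phase, $E\le\rho(0)+14+\varepsilon$ by part (b). By the first case, $E$ subsequently gains at most $\pi+5/14+0.6$. The total gain is less than $19$. ∎

**Remark 1 (Admissible gains).** Let $\Delta=\ell-\ell_0(\gamma)>0$. Theorem 1 covers every $k\ge10$ with $k>(\gamma+\sqrt{\gamma^2+12\Delta})/(2\Delta)$. A suitable gain therefore exists whenever (1) holds.

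**Remark 2 (Comparison with [1]).** Assume (2) and $\gamma>0$. Then $\ell>1+\gamma$ and $\kappa>\frac12(1-1/\ell)$. For every admissible gain, the bound of [1, Theorem 1(c)] has the form $(\rho(0)-\ell+C')/\delta'$, with
$$
\delta'<1-\gamma,\qquad C'\ge\frac{\pi\alpha_0^2}{4(1-1/\ell)} .
$$
Since $H(x)\le x^2/\pi$ on $[0,\pi]$, we have $H(|\alpha_0|)/\kappa\le C'$. Thus, from every initial state, the second case of (11) is strictly smaller than the bound of [1] once $k$ is large enough.

The next proposition shows that the first case of (11) is nearly optimal, even among pursuers that know the evader's speed.

**Proposition 1 (Lower bound on the capture time).** *If $\rho(0)\ge\ell+1$, an evader that runs at full speed along the initial LOS ensures*
$$
t_c\ge\frac{\rho(0)-\ell+H(|\alpha(0)|)}{1-\gamma}
$$
*against every turn rate with $|\omega|\le1$.*

*Proof.* At time $t$, the pursuer's heading makes an angle of at least $\max\{|\alpha(0)|-t,0\}$ with the initial LOS. Projecting onto that LOS gives $\rho(t)\ge\rho(0)-1\ge\ell$ for $t\le|\alpha(0)|$. At later times, it gives $\rho(t)\ge\rho(0)+H(|\alpha(0)|)-(1-\gamma)t$. ∎

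For $\rho(0)\ge\max\{7,\ell+1\}$, the upper and lower bounds thus differ by only $\bigl(5/(2\rho(0))+6/k\bigr)/(1-\gamma)$.

From now on, $z=(x,y)$ denotes the evader's position in the pursuer's frame, with $x$ forward and $y$ to the left. With $w$ expressed in that frame and $z^\perp=(-y,x)$,
$$
\dot z=(-1,0)-\omega z^\perp+w . \tag{13}
$$

**Proposition 2 (Limit of memoryless laws).** *Let $\omega=\Omega(\rho,\alpha)$, where $|\Omega|\le1$ and $\Omega$ is locally Lipschitz on $\{\rho>\ell,\ |\alpha|<\pi\}$, as in [1]. If $\ell<1+\gamma$, then some admissible evader is never captured from some initial state.*

*Proof.* On the rays $\alpha=\pm\pi/2$, (13) reads $\dot z=(\pm\rho\Omega-1,0)+w$. If $|{\pm\rho\Omega}-1|\le\gamma$ at some point with $\rho>\ell$, the evader can hold $z$ there forever. Otherwise, since $\pm\rho\Omega-1<\gamma$ for $\rho$ near $\ell$, continuity forces $\pm\rho\Omega-1<-\gamma$ along both rays. A stationary evader that starts in $\{x<0\}$ then remains there, and the range increases. ∎

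## IV. The Critical Capture Radius

We now show that the term $\gamma/k$ in (10) is unavoidable. For speed ratios close to one, the formula $\ell_0$ needs a small correction. For $0<\gamma<1$ and $0\le a\le\frac12$, define
$$
T=\min\Bigl\{\sin^{-1}\gamma,\ \frac{1-a}{\gamma}\Bigr\},\qquad
\Lambda(\gamma,a)=\begin{cases}
\ell_0(\gamma)+a, & a+\gamma\sin^{-1}\gamma\le1,\\
\sqrt{1+\gamma^2-2\gamma\sin T}, & \text{otherwise.}
\end{cases} \tag{14}
$$
The two branches agree where they meet. On the second branch, $\Lambda^2=\cos^2T+(\gamma-\sin T)^2$ and $\partial_a\Lambda=\cos T/\Lambda$. Hence $\Lambda$ is increasing and $1$-Lipschitz in $a$. For $a=0$, the second branch applies when $\gamma$ exceeds approximately $0.8975$.

**Theorem 2 (Critical radius under a slew limit).** *Let $0<\gamma<1$.*

*(a) If $k\ge50$ and $\ell>\Lambda(\gamma,\gamma/k)+5/k^2$, the two-phase law captures every admissible evader from every initial state.*

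*(b) There are constants $K$ and $k_0$, depending only on $\gamma$, with the following property. If $k\ge k_0$ and $\ell<\Lambda(\gamma,\gamma/k)-K/k^2$, then no strategy with $|\omega|\le1$ and $|\dot\omega|\le k$ guarantees capture from any initial state with $\rho(0)\ge1$.*

*(c) If $\ell<\Lambda(\gamma,0)$, the conclusion of (b) holds even with no slew limit.*

*Proof of (a).* The hypothesis gives $\ell\ge\Lambda(\gamma,\eta)+\nu+3h$ for some $h\in(0,0.01]$. If $\eta+\gamma\sin^{-1}\gamma\le1$, Theorem 1 applies. Otherwise, write $\Lambda=\Lambda(\gamma,\eta)$ and $T=(1-\eta)/\gamma$. Then $T>0.9$ and $T\sin T<\gamma T<1$. Hence $T<1.12$ and $\ell>\Lambda\ge\cos T>0.43$.

The state reaches $\mathcal M$ by Theorem 1(b), whose proof did not use (10). Call an excursion *short* if it lasts at most $T$, and *long* otherwise. On $[0,T]$, the function $f$ increases to $f(T)=\cos T<\ell$, so Lemma 3 applies to short excursions. Since $\ell>4.5A$, the function $V$ decreases at rate at least $1-\gamma$ in $\mathcal M$, and at that average rate across each completed short excursion.

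It therefore suffices to prove two claims: every excursion lasts at most $\pi/h$, and every completed long excursion lowers $V$ by at least $0.001$.

Fix an excursion and use the clock and axes of Lemma 1. Let $\hat p(s)$ move with velocity $(\cos s,\sin s)$ and coincide with the pursuer once $\omega=1$. If the excursion ends sooner, we continue the hard turn for the purpose of this definition. By (5), $|p-\hat p|\le\nu$. Place the origin at $\hat p(0)$, so that $\hat p$ travels around the unit circle centered at $(0,1)$. Write
$$
e=(0,1)+D(\cos\Theta,\sin\Theta),\qquad \lambda=\Theta-s+\pi/2 .
$$
Rotating $e-\hat p$ through the angle $-s$ gives
$$
\hat z=(D\sin\lambda,\ 1-D\cos\lambda),\qquad |\hat z-\rho(\cos S_+,\sin S_+)|\le\nu .
$$
At $s=0$ we have $S_+=A\le0.0202$ and $0.43<\rho\le\gamma+A$. It follows that $D(0)\ge1.07$, that $\lambda(0)\in(0,\pi/2)$, and that the second coordinate of $e(0)$ is at most $\eta$. Consequently,
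$$
D\sin\Theta\le\gamma(s-T),\qquad \dot\lambda\le\frac{\gamma}{D}-1 . \tag{15}
$$

We show that $D>\gamma+h$ and $\lambda>0$ throughout the excursion, up to capture. Consider the interval up to a first failure. On it, $\lambda$ decreases and lies in $[0,\pi/2)$. For $s\le T$, (15) gives $\Theta\in[-\pi/2,0]$, so $\Theta\le\sin\Theta$ and
$$
\lambda\le\frac\pi2-T+\Bigl(1-\frac\gamma D\Bigr)(T-s).
$$
For $s\ge T$, monotonicity then gives $\lambda\le\pi/2-T$.

Suppose that the failure is $D=\gamma+h$. Then $\lambda\le\pi/2-T+hT/\gamma$. Thus $\hat z$ lies within $(1+T)h$ of a point with $D=\gamma$ and $0\le\lambda\le\pi/2-T$. Every such point has norm at most $\Lambda$. Hence $\rho\le\Lambda+(1+T)h+\nu<\ell$, a contradiction.

Suppose instead that the failure is $\lambda=0$. Then $\hat z=(0,1-D)$, and $1-D<1-\gamma\le\Lambda<|\hat z|$, so $\hat z$ points along the negative second axis. Since $\hat z$ has stayed in the right half-plane, its continuously followed polar angle is $-\pi/2$. That angle differs from $S_+\ge A$ by at most $\sin^{-1}(\nu/\ell)<\pi/2$, which is again a contradiction.

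It follows from (15) that $\dot\lambda\le-h/2$. This proves the first claim.

For the second claim, $D(s)\ge1.07-s$ and (15) show that $\lambda$ falls by at least $0.07^2/2.14>0.002$ during the first $0.07$ time units. Let $Z(\rho)$ be the value of $\lambda$ at the point $\hat z=\rho(\cos A,\sin A)$. For $\rho\ge0.43$, we have $Z'=\cos A/D^2\in(0,1]$. At the start of the excursion, $\lambda\le Z(\rho)+\nu$. At the end of a long excursion, $\hat p=p$, so $\lambda=Z(\rho)$. The range therefore falls by at least $0.002-\nu$, and $V$ falls by at least $0.002-\nu-1.5\varepsilon^3>0.001$. ∎

For the converse, we use the following theorem of Cardaliaguet [12]. Let $\dot X=\Phi(X,u,w)$, where $\Phi$ is continuous, uniformly Lipschitz in $X$, and affine in $w$. Let $u$ range over a compact set and $w$ over a compact convex set. Let $\mathcal S$ be closed, and suppose that
$$
\sup_u\inf_w\langle\Phi(X,u,w),N\rangle\le0
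$$
for every $X\in\mathcal S$ and every proximal normal $N$ to $\mathcal S$ at $X$. Then, from each point of $\mathcal S$, a nonanticipative strategy for $w$ keeps the state in $\mathcal S$ forever.

We mostly check this condition as follows. Suppose that a $C^1$ function $F$ vanishes at a boundary point, has nonzero gradient there, and satisfies $\{F\ge0\}\subset\mathcal S$ locally. Then every proximal normal is a nonnegative multiple of $-\nabla F$. It is enough to find a $w$ that makes $\dot F\ge0$ for all $u$.

*Proof of (b) and (c).* For (b), take $X=(p,\theta,\omega,e)$ with $\omega\in\mathbb R$, $u=\dot\omega\in[-k,k]$, and $\dot\theta=\bar\omega:=\operatorname{sat}\omega$. For (c), take $X=(p,\theta,e)$ and $u=\bar\omega\in[-1,1]$. These systems are globally Lipschitz and include all admissible motions. In both, (13) holds with $\bar\omega$ in place of $\omega$.

We construct a set $\mathcal S$ that satisfies the condition, contains all states with $\rho\ge1$, and on which $\rho\ge\Lambda(\gamma,a)>\ell$ for a suitable $a$. This suffices. The evader follows the path supplied by the theorem with a delay $t_d>0$ such that $\gamma t_d<\Lambda(\gamma,a)-\ell$. The delay determines the play step by step against any pursuer strategy, and the range stays above $\ell$.

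*Step 1: The barrier.* Put $n=(\sin\sigma,\cos\sigma)$, $n'=(\cos\sigma,-\sin\sigma)$, and $L=1-a-\gamma\sigma$. Define
$$
z(\sigma,a)=(\cos\sigma-L)\,n+(\gamma-\sin\sigma)\,n' ,\qquad\text{so that}\qquad \partial_\sigma z=-Ln',\quad \partial_az=n .
$$
At this point, substituting $w=\gamma n$ into (13) gives $\dot z=(1-\bar\omega)z^\perp-Ln'$. Therefore
$$
n\cdot\dot z=(1-\bar\omega)(\gamma-\sin\sigma),\qquad z\cdot\dot z=-L(\gamma-\sin\sigma). \tag{16}
$$

Let $\Gamma_a$ be the arc $0\le\sigma\le T$, with $T$ as in (14). It starts at $(\gamma,a)$. Along it, $x$ and $\rho$ decrease and $y$ increases. At its end, either $\sin T=\gamma$ or $L=0$. In both cases, the endpoint satisfies
$$
\rho=\Lambda(\gamma,a),\qquad 0<x=\gamma(\cos T-L)\le\gamma\rho .
$$
Join this endpoint to its mirror image in the $x$-axis by the arc of the circle $\rho=\Lambda(\gamma,a)$ that passes behind the pursuer. We will close the resulting curve near $(\gamma,0)$. Let $\mathcal K$ denote the open region it encloses, which contains the open disc of radius $\Lambda(\gamma,a)$.

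The complement of $\mathcal K$ satisfies the viability condition along these arcs:

- On $\Gamma_a$, the outward normal of $\mathcal K$ is $n$, and $w=\gamma n$ gives $n\cdot\dot z\ge0$ by (16). The mirror arc is treated symmetrically.
- On the circular arc, $\cos\alpha\le\gamma$, so radial flight gives $\dot\rho\ge0$.
- At a junction, $n\cdot z=\cos T-L>0$, so there is no cusp. Every proximal normal to the complement is a nonnegative combination of $-n$ and $-z$. By (16), the single choice $w=\gamma n$ gives both $n\cdot\dot z\ge0$ and $z\cdot\dot z=0$.

Near $(\gamma,0)$, the pair $(\sigma,a)$, now allowed to take either sign, is a smooth coordinate system. Let $m_+(z)$ be the coordinate $a$ of the point $z$, so that $\nabla m_+=n$. Put $m_-(x,y)=m_+(x,-y)$ and $\xi=x-\gamma$. On the line $\xi=0$, we have $\sigma=0$ and $m_+=y$. Hence, in a fixed neighborhood and for some $c=c(\gamma)$,
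$$
|\partial_xm_+|=|\sin\sigma|\le c|\xi|,\qquad |m_\pm\mp y|\le c\xi^2/2 . \tag{17}
$$

*Step 2: No slew limit.* Take $a=0$. Then $\Gamma_0$ and its mirror image meet at $(\gamma,0)$ and close the curve. Let $\mathcal S=\{z\notin\mathcal K\}$. Near the meeting point, $\mathcal S$ contains $\{m_+\ge0\}$, and (16) applies. This proves (c).

*Step 3: The safe set under a slew limit.* The idea is that the evader feints to one side. If the pursuer does not turn at nearly full rate, the feint succeeds. If it does, the evader reverses while the pursuer's turn rate is still unwinding. Set
$$
K_1=c+5,\qquad K_2=\frac{(c+12)^2}{4},\qquad K=2K_2+72K_1^2,\qquad a=\gamma\varepsilon-K\varepsilon^2 .
$$
Then $\Lambda(\gamma,a)\ge\Lambda(\gamma,\gamma/k)-K/k^2>\ell$. Let $B=\{|\xi|\le\sqrt\varepsilon,\ |y|\le\sqrt\varepsilon\}$. Take $k$ so large that $a>0$, that $c\sqrt\varepsilon\le\gamma/2$, that (17) holds on $B$, and that $\Lambda(\gamma,a)<\rho<1$ on $B$. On $B$ we have $|\dot x|\le3$. Define
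$$
F_\pm=m_\pm-a+K_1\max\{\xi,0\}^2 .
$$
For large $k$, the set $\{F_+=0\}\cap B$ is a graph over $\xi$ with $|y|=O(\varepsilon)$, and it coincides with $\Gamma_a$ for $\xi\le0$. By (17), this graph decreases for $\xi>0$ and reaches $y=0$ before $\xi=\sqrt\varepsilon$. Close the curve with this piece and its mirror image. Then $\mathcal K\cap B=\{F_+<0,\ F_-<0\}$.

Define a $C^1$ function $b$ by
$$
b(\omega)=0\ \ (\omega\ge1),\qquad b(\omega)=\tfrac12(1-\omega)^2\ \ (|\omega|\le1),\qquad b(\omega)=4-2\exp(\omega+1)\ \ (\omega\le-1).
$$
It satisfies
$$
|b'(\omega)|\le1-\bar\omega,\qquad 0\le b(\omega)\le2(1-\bar\omega)\le4,\qquad b(-\omega)\ge2\bar\omega . \tag{18}
$$
Finally, put
$$
P=\gamma\varepsilon-K_2\varepsilon^2-\xi^2,\qquad G_\pm=m_\pm-a+P\,b(\pm\omega),
$$
$$
\mathcal S=\{z\notin\mathcal K\}\cup\{z\in B,\ G_+\ge0\}\cup\{z\in B,\ G_-\ge0\}.
$$
This set is closed, contains all states with $\rho\ge1$, and lies in $\{\rho\ge\Lambda(\gamma,a)\}$.

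*Step 4: Verification.* By Step 1 and symmetry, two kinds of boundary point remain. At both, we take $w=\gamma\nabla m_+$.

First, let $z\in\mathcal K\cap B$ and $G_+\ge0$. Since $m_+<a$, we must have $P>0$. Thus $z$ is interior to $B$, and $G_+=0$ because the point is on the boundary of $\mathcal S$. Also $\partial_yG_+>0$. By (16)–(18), for every $|\dot\omega|\le k$,
$$
\dot G_+\ge(1-\bar\omega)\bigl[\gamma-c|\xi|-kP-12|\xi|\bigr]
=(1-\bar\omega)\bigl[K_2\varepsilon+k\xi^2-(c+12)|\xi|\bigr]\ge0 .
$$

Second, let $z\in\partial\mathcal K$ with $F_+=0$ and $\xi\ge0$. Here $\{F_+\ge0\}\subset\mathcal S$ locally, and
$$
\dot F_+\ge\tfrac12\gamma(1-\bar\omega)-6K_1\xi .
$$
If the right-hand side is nonnegative, the condition holds. Otherwise, $\gamma(1-\bar\omega)<12K_1\xi$. By (17), $m_-\ge-m_+-c\xi^2=-a+5\xi^2$. With (18), this yields
$$
\begin{aligned}
G_-&\ge-2a+5\xi^2+2\gamma\varepsilon\bar\omega-4(K_2\varepsilon^2+\xi^2)\\
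&=144K_1^2\varepsilon^2+\xi^2-2\gamma\varepsilon(1-\bar\omega)\;>\;(12K_1\varepsilon-\xi)^2\;\ge\;0 .
\end{aligned}
$$
The point is then interior to $\mathcal S$, and there is nothing to check. This proves (b). ∎

**Remark 3.** If $\gamma\sin^{-1}\gamma<1$, Theorem 2 identifies the critical radius as $\ell_0(\gamma)+\gamma/k+O(k^{-2})$. For $\gamma\sin^{-1}\gamma>1$, it shows that (1) is sufficient but not necessary. We claim the time bound (11) only under (10), and not in the narrow additional range that Theorem 2(a) covers.

We close with the case of an unknown speed bound. Let $\ell_\infty=\sqrt{2-2\sin1}$.

**Proposition 3 (Optimal speed ceiling).** *If $\ell<\ell_\infty$, the equation $\Lambda(\gamma^\star,0)=\ell$ has a unique root $\gamma^\star\in(0,1)$. For each $\bar\gamma<\gamma^\star$, the two-phase law with a sufficiently large gain captures every evader with $\gamma\le\bar\gamma$ from every initial state. For $\gamma>\gamma^\star$, no strategy guarantees capture from every initial state.*

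*If $\ell>\ell_\infty$, any gain $k\ge\max\{50,\ 1.1/(\ell-\ell_\infty)\}$ captures every evader with $\gamma<1$ from every initial state.*

*Proof.* On the first branch of (14), the derivative of $\Lambda(\gamma,0)$ is $\sin^{-1}\gamma>0$. On the second, the derivative of its square is $2(\gamma-\sin T)+2\cos T/\gamma>0$. Thus $\Lambda(\cdot,0)$ increases continuously from $0$ to $\ell_\infty$. For $k\ge50$, we have $\Lambda(\gamma,\gamma/k)+5/k^2\le\Lambda(\gamma,0)+1.1/k$. The claims now follow from Theorem 2(a) and (c), because the law does not depend on $\gamma$. ∎

## V. Numerical Comparison

The figures in this section are evaluations of the formulas above, not simulations. Table 1 compares the capture radii required by the two guarantees with the radius below which no strategy succeeds.

**Table 1. Thresholds for the normalized capture radius.**

| $\gamma$ | Condition (2), from [1] | Theorem 1, $k=10$ | Theorem 1, $k=100$ | Lower limit $\Lambda(\gamma,0)$ |
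|---|---|---|---|---|
| 0.1 | 1.234 | 0.045 | 0.006 | 0.005 |
| 0.4 | 2.147 | 0.151 | 0.085 | 0.081 |
| 0.8 | 4.974 | 0.452 | 0.350 | 0.342 |
| 0.99 | 22.99 | 0.685 | 0.566 | 0.551 |
| $\to1$ | $\infty$ | 0.701 | 0.581 | 0.563 |

The example in [1] has $v=0.5$ m/s, $\omega_m=10$ rad/s, $r_c=0.125$ m, and $\mu_m=0.2$ m/s, with an initial range of $0.188$ m and $|\alpha_0|=3.00$ rad. Thus $\ell=2.5$, $\gamma=0.4$, and $\kappa=0.44$. With $k=10$ and the standoff omitted, (11) certifies capture within $1.53$ s, compared with $7.89$ s in [1]. The speed ceiling of [1] for this vehicle is $0.242$ m/s, whereas Theorem 1 covers every $\mu_m<0.5$ m/s. These gains come with greater control effort: our command may reach $\omega_m$ and may change at up to $1000$ rad/s².

## VI. Conclusion

A continuous command and ignorance of the evader's speed do not force a large capture radius. With a sufficiently large gain, one explicit law captures from every initial state whenever $\ell>\Lambda(\gamma,0)$, and no strategy does so when $\ell<\Lambda(\gamma,0)$. For a fixed speed ratio and a large slew limit $k$, the critical radius is $\Lambda(\gamma,\gamma/k)+O(k^{-2})$, and the same law attains it to that order. Under (10), the capture-time bound also has the optimal closing speed.

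The coefficient of $k^{-2}$ and the critical radius for slow actuators remain open. It would also be of interest to account for noise in the bearing measurement, which limits the usable gain.

## References

[1] D. Patra, B. Jha, and A. R. Hota, "Finite-Time Capture by a Dubins Pursuer Against Unknown Evader Strategies," arXiv:2610.25007, 2026.

[2] R. Isaacs, *Differential Games*, Wiley, New York, 1965.

[3] A. W. Merz, "The Homicidal Chauffeur – A Differential Game," Stanford University, SUDAAR No. 418, 1971.

[4] M. Pachter and S. Coates, "The Classical Homicidal Chauffeur Game," *Dynamic Games and Applications*, Vol. 9, 2019, pp. 800–850.

[5] V. S. Patsko and V. L. Turova, "Homicidal Chauffeur Game: History and Modern Studies," *Advances in Dynamic Games*, Birkhäuser, Boston, 2011.

[6] S. Mahapatra, B. Jha, M. R. Dorothy, and S. D. Bopardikar, "Deception in Asymmetric Information Homicidal Chauffeur Game," arXiv:2508.17717, 2025.

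[7] H. J. Sussmann, "The Markov–Dubins Problem with Angular Acceleration Control," *Proceedings of the 36th IEEE Conference on Decision and Control*, 1997.

[8] T. Fraichard and A. Scheuer, "From Reeds and Shepp's to Continuous-Curvature Paths," *IEEE Transactions on Robotics*, Vol. 20, No. 6, 2004.

[9] S. Gutman, "On Optimal Guidance for Homing Missiles," *Journal of Guidance and Control*, Vol. 2, No. 4, 1979.

[10] D. Dovrat, T. Tripathy, and A. M. Bruckstein, "On Tracking and Capture in Proportional-Control Bearing-Only Unicycle Pursuit," *IEEE Control Systems Letters*, Vol. 6, 2022.

[11] B. Wang and M. Krstic, "Nonholonomic Directional Pursuit and Evasion: Global Feedbacks," arXiv:2606.21742, 2026.

[12] P. Cardaliaguet, "A Differential Game with Two Players and One Target," *SIAM Journal on Control and Optimization*, Vol. 34, No. 4, 1996, pp. 1441–1460.
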